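\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Graver}{{\mathcal G}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\In}{{\mathrm{in}}}
\newcommand{\Out}{{\mathrm{out}}}
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}
\pagestyle{headings}

\title{The Graver complexity of iterated $M$-fold matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fix an integer $M\geq 3$ and an integer matrix $A$ with nonzero kernel, and let $A_k$ arise from $A$ by forming the $M$-fold matrix $k$ times in succession. We prove that, as $k\to\infty$, the Graver complexity and the Markov complexity of $A_k$ are both $\exp((\gamma+o(1))\,d^2k(M-1)^{2k})$. The longest vectors needed in a Graver or Markov basis of $A_k$ have norm $\exp((\gamma+o(1))\,dk(M-1)^k)$. Here $\gamma>0$ is an explicit function of $M$, and $d$ is the largest dimension of an indecomposable summand of $\ker(A)$. We also treat mixed sizes between $3$ and $M$. In particular, for $3\times\dots\times3\times N$ tables with $k$ ternary factors and fixed line sums, both complexities are $(4/3)^{(1+o(1))k4^{k-1}}$.
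\end{abstract}

\section{Introduction}

Let $C$ be an integer matrix. Its Graver basis $\Graver(C)$ consists of the nonzero integer vectors in $\ker(C)$ that are not the sum of two sign-compatible nonzero integer vectors in $\ker(C)$. It is a test set for integer programs with constraint matrix $C$. It is also a \emph{Markov basis} \cite{DS}: its elements connect each \emph{fiber} $\{y\geq0 \text{ integral}:Cy=b\}$ by steps that stay in the fiber. We write $g_1(C)$ for the largest $1$-norm in $\Graver(C)$, and $m_1(C)$ for the least number such that the integer kernel vectors of at most this $1$-norm form a Markov basis.

The kernel of the $N$-fold matrix
\[
 C^{(N)}=\begin{pmatrix} I&\cdots&I\\ C&&\\ &\ddots&\\ &&C\end{pmatrix}
\]
consists of the $N$-tuples of \emph{bricks} in $\ker(C)$ with sum zero. The \emph{type} of such a tuple is its number of nonzero bricks. The \emph{Graver complexity} $g(C)$ is the largest type occurring in any $\Graver(C^{(N)})$. Santos and Sturmfels \cite{SS} proved that
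\begin{equation}\label{Eq: SS}
 g(C)=\max\{\|h\|_1:h\in\Graver(\Graver(C))\}.
\end{equation}
The \emph{Markov complexity} $m(C)$ is the least number such that, for every $N$, the integer kernel vectors of at most this type form a Markov basis of $C^{(N)}$. Thus $m_1(C)\leq g_1(C)$ and $m(C)\leq g(C)$.

How much does the passage from $C$ to $C^{(M)}$ increase these numbers? For the incidence matrix $A_{3\times M}=(1,1,1)^{(M)}$ of $K_{3,M}$, Berstein and Onn \cite{BO} proved $g(A_{3\times M})=\Omega(2^M)$. Kudo and Takemura \cite{KT} obtained $\Omega((L-1)^M)$ for $K_{L,M}$. Finhold and Hemmecke \cite{FH} extended the underlying recursion to general matrices. They showed $g(C^{(M)})=\Omega((f-1)^M)$ for $M\geq f$, where $f\geq3$ is the largest support size of a circuit of $\Graver(C)$. Markov bases of three-way tables are studied in \cite{DO,KOT}, and the dependence of $m(C)$ on $C$ in \cite{OTV}.

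The bounds of \cite{BO,KT,FH} concern one application of the operator with large $M$. Tables with many factors lead to the opposite situation of many applications with small $M$. Put
\[
 A_k:=(\cdots((A^{(M_1)})^{(M_2)})\cdots)^{(M_k)}.
\]
For the $1\times1$ zero matrix $A$, the kernel of $A_k$ consists of the $M_1\times\dots\times M_k$ tables whose line sums vanish. This is the model of no $k$-way interaction in statistics, and the planar $k$-index transportation problem in optimization.

In this paper, we find the logarithms of all four invariants of $A_k$ asymptotically. Split $\ker(A)\neq0$ as finely as possible into a direct sum of subspaces with disjoint supports, and let $d$ be the largest dimension of a summand. Put
\begin{equation}\label{Eq: parameters}
 r:=d\prod_{i=1}^k(M_i-1),\qquad \Gamma:=\sum_{i=1}^k\gamma(M_i),\qquad
 \gamma(\mu):=\frac{1}{2(\mu-1)}\log\frac{(\mu-1)^{\mu-1}}{\mu^{\mu-2}}.
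\end{equation}
We show that for fixed $A$ and $M$, for $3\leq M_i\leq M$ and for $k\to\infty$,
\[
 \log m_1(A_k)\sim\log g_1(A_k)\sim r\Gamma,\qquad \log m(A_k)\sim\log g(A_k)\sim r^2\Gamma .
\]
So the growth is doubly exponential in $k$, and the leading terms depend on $A$ only through $d$. We know of no earlier doubly exponential lower bound for these matrices. The result needs bounded sizes $M_i$ and says nothing new about $g(A_{3\times M})$ for $M\to\infty$.

The upper bounds follow from the inequalities of Hadamard and Steinitz. Our contribution is that they are attained, and already by moves that no Markov basis can omit. Large determinants are easy to find, but they do not give long kernel vectors, since the minors in Cramer's rule may have a large common factor. For unrestricted $0/1$ matrices this obstacle was overcome by Alon and Vu \cite{AV}, building on H{\aa}stad \cite{Ha}. Here the matrix is prescribed, and we use a different device: a family of coordinate forms that splits both into unimodular bases and into bases of almost maximal determinant (Lemma~\ref{Lem: digraph}). We take the use of primitive relations from \cite{BO,FH}, relations among indispensable moves from \cite{HS}, and the encoding of linear equations by zero margins from \cite{DO}.

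Section~\ref{Section: Main result} contains the main result, Theorem~\ref{Thm: main}, and its proof. Section~\ref{Section: Corollaries} draws consequences, and Section~\ref{Section: Examples} illustrates two of the constructions on small examples.

\section{Main result}\label{Section: Main result}

Throughout, $A$ has $c$ columns, $3\leq M_i\leq M$, and $k$ is large. Implied constants depend only on $A$ and $M$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. As $\gamma(\mu)>0$ for $\mu\geq3$, we have $\Gamma=\Theta(k)$. Also $\log r=\Theta(k)$.

We view the elements of $V:=\ker_\Q(A_k)$ as arrays indexed by the \emph{cells} in $[c]\times[M_1]\times\dots\times[M_k]$. The components of a cell are its \emph{digits}, numbered $0,\dots,k$. A \emph{line} of direction $i\geq1$ is a set of $M_i$ cells that differ only in digit $i$. An array lies in $V$ if and only if all its line sums are zero and fixing the digits $1,\dots,k$ always leaves a vector of $\ker(A)$.

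An array \emph{vanishes on a line} if all its entries on that line are zero. We call $x\in V\setminus\{0\}$ \emph{rigid} if, for some set of lines, the elements of $V$ that vanish on these lines are exactly the multiples of $x$. By $\bar x$ we denote the positive multiple of $x$ with coprime integer entries. A linear relation is \emph{primitive} if its coefficients are coprime nonzero integers and every other relation on the same vectors is a multiple of it.

\begin{lemma}\label{Lem: rigid}
If $x$ is rigid, then $m_1(A_k)\geq\|\bar x\|_1$. If $\sum_i h_i\bar x^i=0$ is a primitive relation on rigid vectors, then $m(A_k)\geq\sum_i|h_i|$.
\end{lemma}

\begin{proof}
Write $\bar x=\bar x^+-\bar x^-$ in positive and negative parts, and let $y$ be in the fiber of $\bar x^+$. On a line where $x$ vanishes, $y$ is nonnegative with sum zero, so it vanishes too. Hence $y=\bar x^+-\lambda\bar x$ with $\lambda\in\Z$. Since $x$ has entries of both signs, $\lambda\in\{0,1\}$. So the fiber is $\{\bar x^+,\bar x^-\}$, and every Markov basis contains $\bar x$ up to sign.

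For the second claim, change signs so that all $h_i>0$. Let $N=\sum_ih_i$, and let $z\in\ker(A_k^{(N)})$ have $h_i$ bricks equal to $\bar x^i$ for each $i$. By the first part, a point in the fiber of $z^+$ arises by replacing some number $h_i'\leq h_i$ of the bricks $(\bar x^i)^+$ by $(\bar x^i)^-$. Then $\sum_ih_i'\bar x^i=0$, so $h'=0$ or $h'=h$. The fiber is therefore $\{z^+,z^-\}$, and $z$ has type $N$.
\eoproof
\end{proof}

A splitting of $\ker(A)$ into summands with disjoint supports splits $V$ in the same way. Then $g_1$ and $g$ are the maxima of their values on the summands, and a rigid vector of a summand is rigid in $V$. We may therefore assume that $\ker(A)$ is indecomposable, of dimension $d$.

Put $q_0=d$ and $q_i=M_i-1$. We order the columns of $A$ so that a vector of $\ker(A)$ is determined by its first $d$ entries. The cells in $[q_0]\times\dots\times[q_k]$ are called \emph{free}. Their entries identify $V$ with $\Q^{q_0}\otimes\dots\otimes\Q^{q_k}=\Q^r$. The entry in an arbitrary cell is then given by a \emph{cell form}
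\[
 w_0\otimes w_1\otimes\dots\otimes w_k,\qquad w_i\in W_i .
\]
Here $W_0$ consists of the $c$ coordinate forms on $\ker_\Q(A)=\Q^d$, and $W_i=\{e_1,\dots,e_{q_i},-\one\}$ for $i\geq1$, where $\one$ is the all-ones vector. We note two simple facts.
\begin{itemize}
\item[(L1)] An element of $V$ vanishes on a line of direction $i$ as soon as its first $q_i$ entries on the line are zero.
\item[(L2)] If $Z$ is a set of at most two free cells, then every other free cell lies on a line of direction $1$, $2$ or $3$ that misses $Z$.
\end{itemize}
In particular, the unit vectors of $\Q^r$ are rigid.

For $i\geq1$, we use the inner product on forms for which $W_i$ is a regular simplex of unit vectors. The Gram matrix of $e_1,\dots,e_{q_i}$ has off-diagonal entries $-1/q_i$, so its determinant is
\begin{equation}\label{Eq: Gram}
 M_i^{\,q_i-1}/q_i^{\,q_i}=\exp(-2q_i\gamma(M_i)).
\end{equation}
Digit $0$ gets the standard inner product, and tensor products get the induced one. Determinants of forms always refer to the standard basis.

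\begin{lemma}\label{Lem: digraph}
Let $P\subseteq[k]$ and $\rho=\prod_{i\in P}q_i$. There is a digraph on at most $\sqrt k$ vertices, with loops and parallel arcs allowed, whose arcs are labelled by forms $\bigotimes_{i\in P}w_i$ with $w_i\in W_i$, such that at every vertex
\begin{itemize}
\item[(a)] exactly $\rho$ arcs enter, and their labels have determinant $\pm1$, and
\item[(b)] exactly $\rho$ arcs leave, and their labels have determinant $\pm D$.
\end{itemize}
Here $D\geq1$ does not depend on the vertex, and $\rho^{-1}\log D\geq\sum_{i\in P}\gamma(M_i)-O(k/\log k)$.
\end{lemma}

\begin{proof}
Let $h=\lfloor\log k/(2\log M!)\rfloor$. First consider a block of $h$ digits of the same size $\mu$, and put $\kappa=(\mu-1)^h$. The $\mu^h$ forms of the block are unit vectors, and the sum of the orthogonal projections onto them is a multiple of the identity. So their mean squared distance from any subspace of dimension $j$ is $1-j/\kappa$. Choosing greedily, we find forms $b_1,\dots,b_\kappa$ with Gram determinant at least $\kappa!/\kappa^\kappa\geq e^{-\kappa}$. By (\ref{Eq: Gram}),
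\[
 \delta:=|\det(b_1,\dots,b_\kappa)|\geq\exp\bigl(\kappa(h\gamma(\mu)-\tfrac12)\bigr).
\]

Let $a_1,\dots,a_\kappa$ be the standard basis. We index the forms of the block by the group $\Z_\mu^h$ and write $\oplus$ and $\ominus$ for its operations. Translations permute the forms by unimodular linear maps. Given $v_0\in\Z_\mu^h$ and a word $(i_1,\dots,i_\ell)\in[\kappa]^\ell$, define
\[
 v_j:=v_{j-1}\oplus b_{i_j}\ominus a_{i_j},\qquad
 \omega_j:=v_{j-1}\oplus b_{i_j}=v_j\oplus a_{i_j}\qquad(j=1,\dots,\ell).
\]
Draw an arc from $v_0$ to $v_\ell$ with label $\omega_1\otimes\dots\otimes\omega_\ell$, which is a form on $\ell$ blocks.

If $f_1,\dots,f_\kappa$ is a basis of one space and $F_1,\dots,F_\kappa$ are bases of a second space of dimension $\kappa'$, then the vectors $f_i\otimes f$ with $f\in F_i$ have determinant
\[
 \pm\det(f_1,\dots,f_\kappa)^{\kappa'}\prod_i\det F_i .
\]
For fixed $v_0$, the factor $\omega_1$ runs through a translate of $b_1,\dots,b_\kappa$. For each $i_1$, the remaining factors form the analogous family for $\ell-1$ blocks starting at $v_1$. By induction, the labels leaving $v_0$ have determinant $\pm\delta^{\ell\kappa^{\ell-1}}$. For fixed $v_\ell$, we read the words backwards. Now $\omega_\ell$ runs through a translate of $a_1,\dots,a_\kappa$, and $i_\ell$ determines $v_{\ell-1}$. So the labels entering $v_\ell$ have determinant $\pm1$. This digraph satisfies (a) and (b), and its ratio $\rho^{-1}\log D$ is at least $\ell(h\gamma(\mu)-\frac12)$.

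For each size $\mu$, group as many digits of $P$ as possible into blocks and take the digraph just built. For the $O(h)$ remaining digits, take one vertex with loops labelled by the standard basis. Form the product of these digraphs: vertices and arcs are tuples, and labels are tensor products. Properties (a) and (b) are preserved, and the ratios add. There are at most $(M!)^h\leq\sqrt k$ vertices, and the total loss is $O(h+k/h)=O(k/\log k)$.
\eoproof
\end{proof}

The next lemma removes the common factor of the maximal minors of a matrix by a sparse perturbation. Random perturbations serve a related purpose in \cite{EGV}.

\begin{lemma}\label{Lem: pencil}
Let $Y\in\Z^{s\times(s+1)}$, let $\delta$ be the determinant of its first $s$ columns, and let $\xi\in\Z^n$ have coprime entries. Let $U\geq2$ be an integer such that $s,n\leq U$ and all entries of $Y$ and $\xi$ have absolute value at most $e^U$. Put $H=10U^4$. Then there are $a,b\in[H]^n$ such that
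\[
 Y+(a\cdot\xi)\,(I_s\,|\,0)+(b\cdot\xi)\,(0\,|\,I_s)
\]
has rank $s$, and a vector $h$ with coprime integer entries that spans its kernel satisfies
\[
 \|h\|_\infty\geq U^{-O(s)}\max\{|\delta|,\ \|\xi\|_\infty^s\}.
\]
\end{lemma}

\begin{proof}
Let $f_1(\alpha,\beta)$ and $f_2(\alpha,\beta)$ be the minors of $Y+\alpha(I_s|0)+\beta(0|I_s)$ on the first and the last $s$ columns. Their parts of highest degree are $\alpha^s$ and $\beta^s$. So they are coprime polynomials, and $f_1$ is monic in $\alpha$. Their resultant $\Theta(\beta)$ with respect to $\alpha$ is therefore nonzero. It has degree at most $2s^2$ and lies in the ideal of $\Z[\alpha,\beta]$ generated by $f_1$ and $f_2$.

Choose $a,b\in[H]^n$ uniformly and independently, and put $\alpha=a\cdot\xi$, $\beta=b\cdot\xi$ and $K=\|\xi\|_\infty$. Call two complex numbers \emph{close} if their distance is less than $K/2$. Varying the coefficient of a largest entry of $\xi$ shows that $\alpha$ is close to a given number with probability at most $1/H$, and likewise for $\beta$. Hence, except with probability $(2s^2+2s)/H<\frac12$, the following holds: $\beta$ is close to no root of $\Theta$, it is close to no root of $f_1(0,\cdot)$ if $\delta\neq0$, and $\alpha$ is close to no root of $f_1(\cdot,\beta)$.

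In this event, $|f_1(\alpha,\beta)|\geq(K/2)^s$. Moreover, $|\alpha|\leq nHK$, so every root $\zeta$ of $f_1(\cdot,\beta)$ satisfies $|\zeta|\leq(1+2nH)|\alpha-\zeta|$. The same applies to $\beta$ and $f_1(0,\cdot)$ if $\delta\neq0$. As $f_1(0,0)=\delta$, we obtain
\begin{equation}\label{Eq: minor}
 |f_1(\alpha,\beta)|\geq\max\{(K/2)^s,\ (1+2nH)^{-2s}|\delta|\}.
\end{equation}

Now fix any $b$ with $\Theta(\beta)\neq0$. The Sylvester determinant gives $\log|\Theta(\beta)|=O(U^3)$. Let $G=\gcd(f_1(\alpha,\beta),\Theta(\beta))$. For a prime $p$, choose $j$ with $p\nmid\xi_j$, and fix all entries of $a$ except $a_j$. Then $f_1$ is an integer polynomial of degree $s$ in $a_j$ whose leading coefficient is prime to $p$. For each of its roots $\zeta$ in an algebraic closure of $\Q_p$, choose $a_\zeta\in[H]$ with largest valuation $v_p(a_\zeta-\zeta)$. All other values satisfy $v_p(a_j-\zeta)\leq v_p(a_j-a_\zeta)$, and $\prod_{a_j\neq a_\zeta}(a_j-a_\zeta)$ divides $(H-1)!$. At the at most $s$ values $a_\zeta$ we use $G\mid\Theta(\beta)$. This yields
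\[
 \sum_{a_j=1}^H v_p(G)\leq s\,v_p(\Theta(\beta))+s\,v_p((H-1)!).
\]
Averaging over the other entries of $a$ and summing over $p$ with weights $\log p$, we get
\[
 \mathbb E\log G\leq\frac sH\log|\Theta(\beta)|+s\log H=O(s\log U).
\]
By Markov's inequality, some choice of $a,b$ satisfies both (\ref{Eq: minor}) and $G\leq U^{O(s)}$. The signed maximal minors span the kernel, and their greatest common divisor divides $G$.
\eoproof
\end{proof}

We next show that sparse equations can be imposed using a negligible part of the array. Let $\theta=\lceil\log^2k\rceil$. The last $2\theta+1$ digits of a free cell form its \emph{slot}, and the other digits form its \emph{position}. Let $R$ be the set of positions, so that an element of $V$ consists of one vector in $\Q^R$ for each slot. A slot is \emph{auxiliary} if its first $\theta$ digits equal $1$, and \emph{main} otherwise. The fraction of auxiliary slots is at most $2^{-\theta}$. For an element of $V$, we let $X\in\Q^R$ be the sum of the contents of its main slots.

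Call an $R\times R$ matrix \emph{simple} if it is a partial permutation matrix, the all-ones matrix, or a diagonal integer matrix with entries of absolute value at most $2^{k^2}$.

\begin{lemma}\label{Lem: wiring}
Let $F$ be a sum of at most seven products of at most three simple matrices each. Then there is a set of lines with the following property. Given contents of the main slots extend to an element of $V$ vanishing on these lines if and only if $FX=0$, and the extension is then unique.
\end{lemma}

\begin{proof}
We first compute $Fz_0$ from a variable $z_0\in\Q^R$ by means of further variables in $\Q^R$, each uniquely determined by $z_0$. We only use equations
\begin{equation}\label{Eq: gate}
 w\Bigl(\sum_{z\in J}z\Bigr)=0,
\end{equation}
where $J$ is a set of at most three variables and $w$ is a product of forms $w_i\in W_i$ over the digits of a position.

Coordinatewise equations give negation, copying, addition and \emph{masking}, that is, multiplication by a diagonal $0/1$ matrix. They also give multiplication and division by a fixed nonzero integer. Let $E^i_{ab}$ act as the matrix unit $E_{ab}$ on digit $i$ and as the identity on the other digits. Suppose that $a\neq b$ and that some $w_i\in W_i$ has nonzero coefficients $\lambda_a$ and $\lambda_b$. Given $z$, introduce a variable $z'$ such that
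\begin{itemize}
\item $z'=-z$ where digit $i$ is $b$,
\item $z'=0$ where digit $i$ is neither $a$ nor $b$, and
\item applying $w_i$ to digit $i$ of $z'$ gives zero, for all values of the other digits.
\end{itemize}
Where digit $i$ is $a$, we get $z'=(\lambda_b/\lambda_a)E^i_{ab}z$. Masking and scaling yield $E^i_{ab}z$. For $i\geq1$ the form $-\one$ covers all pairs $a,b$. For $i=0$ the pairs covered form a connected graph on $[d]$, because $\ker(A)$ is indecomposable. By composition, every $E^i_{ab}$ costs $O(1)$ variables.

The all-ones matrix is $\prod_i\sum_{a,b}E^i_{ab}$. A simple diagonal matrix needs $O(k^2)$ doublings, masks and additions. For permutations, we use the rearrangement theorem of switching networks \cite{Be}: every permutation of a product of $\ell$ finite sets is a composition of $2\ell-1$ permutations, each of which changes only one prescribed component. A permutation that changes only digit $i$ is a sum of the $E^i_{ab}$ composed with masks. A partial permutation needs one more mask. Thus $Fz_0$ costs $O(k^2)$ variables. We add the equations $Fz_0=0$. Finally, for each variable other than $z_0$ we introduce its negative, so that the sum of all variables is $z_0$.

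Give each variable $z$ an independent random address $\sigma_z\in\{1,2\}^\theta$, and store it in the auxiliary slot $(1,\dots,1,\sigma_z,1)$. The \emph{box} of $J$ is the set of slots that agree with the slots of $J$ in each digit in which those agree with each other. For $|J|\leq3$, a variable outside $J$ falls into this box with probability at most $(7/8)^\theta$. Since $k^8(7/8)^\theta\to0$, we can fix addresses for which this never happens.

Set all other auxiliary slots to zero, and require that the sum over all slots is zero at every position. By (L1), these conditions amount to vanishing on lines of direction $1$. Summation over a box is, up to sign, a product of forms from the sets $W_i$. So (\ref{Eq: gate}) says that one cell form is zero. Changing its last digit from $1$ to $2,\dots,q_k$ gives forms supported on unused auxiliary slots. Hence (\ref{Eq: gate}) amounts to vanishing on a line of direction $k$. Together, these conditions force $z_0=-X$, and the claim follows.
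\eoproof
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Thm: main}
Fix an integer matrix $A$ with $\ker(A)\neq0$ and an integer $M\geq3$. Let $3\leq M_1,\dots,M_k\leq M$, and define $r$ and $\Gamma$ by (\ref{Eq: parameters}). Then, as $k\to\infty$,
\begin{align*}
 \log m_1(A_k),\ \log g_1(A_k)&=\bigl(1+O(1/\log k)\bigr)\,r\,\Gamma,\\
 \log m(A_k),\ \log g(A_k)&=\bigl(1+O(1/\log k)\bigr)\,r^2\,\Gamma,
\end{align*}
with implied constants depending only on $A$ and $M$.
\end{theorem}

\begin{proof}
It suffices to bound $g_1$ and $g$ from above, and $m_1$ and $m$ from below.

\smallskip\noindent\emph{Step 1: The upper bounds.}
Multiply all cell forms by a common denominator of $W_0$. They become integral and have length $O(1)$. By (\ref{Eq: Gram}), the standard basis has Gram determinant $e^{-2r\Gamma}$. Hadamard's inequality then bounds the determinant of any $r$ cell forms by $e^{r\Gamma+O(r)}$.

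A circuit of $A_k$ is annihilated by $r-1$ independent cell forms $w^2,\dots,w^r$, and the array $w\mapsto\det(w,w^2,\dots,w^r)$ is a nonzero integer multiple of it. Every Graver basis element is a combination of at most $r$ circuits with coefficients in $[0,1]$, see \cite[Chapter~4]{St}. As there are $e^{O(k)}$ cells,
\begin{equation}\label{Eq: upper}
 \log g_1(A_k)\leq r\Gamma+O(r).
\end{equation}

By (\ref{Eq: SS}), there is a sequence of $g(A_k)$ Graver basis elements that sums to zero while no proper nonempty subsequence does. The Steinitz lemma \cite{GS} states that vectors of norm at most $b$ with sum zero in an $r$-dimensional normed space can be ordered so that all partial sums have norm at most $rb$. Our partial sums are distinct integer points in the free coordinates. Counting them as in \cite{EW}, we get $g(A_k)\leq(2r\,g_1(A_k)+1)^r$. So $\log g(A_k)\leq r^2\Gamma+O(r^2)$.

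\smallskip\noindent\emph{Step 2: Nodes and levels.}
Let $\tau=\lceil\log^3k\rceil$ and $t=M\lceil\sqrt k\,\rceil\tau$. The last $t$ digits of a position form its \emph{node}. The remaining digits are $0$, $1$ and those in $P=\{2,\dots,k-t-2\theta-1\}$. Apply Lemma~\ref{Lem: digraph} to $P$, and replace each arc with label $w$ by $q_0q_1$ parallel arcs with labels $e_a\otimes e_b\otimes w$. With $\rho=q_0q_1\prod_{i\in P}q_i$, properties (a) and (b) still hold, and the new value of $D$ satisfies
\begin{equation}\label{Eq: D}
 \log D\geq\bigl(1-O(1/\log k)\bigr)\rho\,\Gamma .
\end{equation}
We identify the $n\leq\sqrt k$ vertices of the digraph with $\Z_n$ in any way.

Call a digit of a node \emph{low} if it equals $1$ or $2$. A uniformly random node has at least $2t/M\geq2\sqrt k\,\tau$ low digits on average. By Chebyshev's inequality, all but a fraction $O(k^{-1/2})$ of the nodes have at least $n\tau$ low digits. We partition these nodes into \emph{cubes} $\{1,2\}^{n\tau}$ by letting the first $n\tau$ low digits vary in $\{1,2\}$. We discard each cube that contains a node within Hamming distance $2$ of $(1,\dots,1)$. This removes a fraction of at most $(Mt)^22^{n\tau-t}=O(1/k)$ of the nodes.

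Let $T$ be the largest multiple of $2n$ with $T\leq2^\tau$. The graph of the cube $\{1,2\}^\tau$ contains a cycle of length $T$: follow a Gray code through $T/2$ vertices of a facet and return in the opposite facet. So each remaining cube contains a torus $\Z_T^n$ in which $u$ and $u+e_j$ differ in a single digit. The nodes of these tori are called \emph{active}. In torus coordinates, an active node $u$ has
\[
 \text{\emph{level}}\quad\sum_{j=1}^nu_j\bmod T\ \in\{0,\dots,T-1\}
 \qquad\text{and}\qquad
 \text{\emph{colour}}\quad\sum_{j=1}^nju_j\ \in\Z_n .
\]
Each colour occurs exactly once among the successors $u+e_j$, and exactly once among the predecessors $u-e_j$. All levels contain the same number $\nu$ of active nodes. If $S$ is the number of main slots, then $kS\leq T$ and
\begin{equation}\label{Eq: volume}
 \rho\,\nu\,TS=\bigl(1-O(k^{-1/2})\bigr)\,r .
\end{equation}

\smallskip\noindent\emph{Step 3: A small integer matrix with a large determinant.}
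Number the main slots $l=0,\dots,S-1$. The content of slot $l$ consists of one vector $x_u\in\Q^\rho$ for each node $u$. On it we impose the following conditions.
\begin{itemize}
\item[(i)] $x_u=0$, unless $u$ is active with level between $l$ and $T-1-l$.
\item[(ii)] Let $u$ be active with level between $l$ and $T-2-l$. For each arc leaving the colour of $u$, let $w$ be its label and let $u'$ be the successor of $u$ whose colour is the head of the arc. We require
\[
 w\Bigl(\sum_{u''}x_{u''}\Bigr)=0,
\]
where $u''$ runs through all nodes that agree with $u$ outside the digit in which $u$ and $u'$ differ.
\end{itemize}
Each equation says that a cell form is zero, and it is imposed for all free values of digit $1$. By (L1), these conditions amount to vanishing on a set of lines.

Apart from $u$ and $u'$, the nodes $u''$ in (ii) have fewer low digits than $u$. Order the cubes by increasing number of low digits, and the active nodes of a cube by level. The equations (ii) with a given $u'$ correspond bijectively to the arcs entering its colour. By (a), they express $x_{u'}$ as an integer linear function of earlier vectors. So the entries on level $l$ can be chosen freely, and they determine the whole slot by an integer linear map.

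Let $Q_l$ be the resulting map from level $l$ to level $T-1-l$. It is block triangular with respect to the cubes. To compute a diagonal block, we may delete all terms of (ii) except those for $u$ and $u'$. The equations between two consecutive levels of one torus then read $Bx+Ex'=0$. Grouping them by $u'$ shows $|\det E|=1$, and grouping them by $u$ shows $|\det B|=D^{T^{n-1}}$. Hence
\[
 |\det Q_l|=D^{\nu(T-1-2l)} .
\]

Let $X_\In$ and $X_\Out$ be the restrictions of $X$ to the active nodes on the first $S$ and the last $S$ levels. Both have $s=\rho\nu S$ entries, and $k\leq s\leq r/T$. Only the slots $0,\dots,l$ contribute to the levels $l$ and $T-1-l$. So the map from the freely chosen entries to $X_\In$ is integral and block triangular with identity blocks on the diagonal. The map to $X_\Out$ is integral and block triangular with diagonal blocks $Q_l$. It follows that $X_\In$ can be chosen freely, that it determines all main slots by an integer linear map, and that
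\[
 X_\Out=QX_\In,\qquad Q\in\Z^{s\times s},\qquad|\det Q|\geq D^{\nu S(T-2S)}.
\]
By (\ref{Eq: D}) and (\ref{Eq: volume}), $\log|\det Q|\geq(1-O(1/\log k))\,r\Gamma$.

The equations (i), (ii) and those defining $X_\In$ have coefficients $0,\pm1$. By Cramer's rule, each entry in a main slot is a combination of the entries of $X_\In$ with coefficients of absolute value at most $r!$. The entries of $Q$ are thus bounded by $r\cdot r!$.

\smallskip\noindent\emph{Step 4: A long rigid vector.}
The adjugate of $Q$ has determinant $(\det Q)^{s-1}$, so some minor of $Q$ of order $s-1$ has absolute value at least $|\det Q|^{1-1/s}/s$. We number the entries of $X_\In$ and $X_\Out$ so that this is the leading minor. Apply Lemma~\ref{Lem: pencil} to the first $s-1$ rows of $Q$, with the one-entry vector $(1)$ and $U=r^3$. We obtain positive integers $\alpha_0,\beta_0\leq2^{O(k)}$ such that, given (i) and (ii), the equations
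\begin{equation}\label{Eq: link}
 (X_\Out)_i+\alpha_0(X_\In)_i+\beta_0(X_\In)_{i+1}=0\qquad(i=1,\dots,s-1)
\end{equation}
hold exactly if $X_\In$ is a multiple of a certain vector $\xi\in\Z^s$ with coprime entries. The loss in the lemma is $O(sk)=O(r)$ in the exponent, so
\begin{equation}\label{Eq: xi}
 \log\|\xi\|_\infty\geq\bigl(1-O(1/\log k)\bigr)\,r\,\Gamma .
\end{equation}

The system (\ref{Eq: link}) has the form $FX=0$, where $F=F_0+\alpha_0F_1+\beta_0F_2$ with partial permutation matrices $F_i$ whose nonzero rows are indexed by positions of $X_\Out$. We impose it by Lemma~\ref{Lem: wiring}. Together with (i) and (ii), this leaves a one-dimensional space. It is spanned by a rigid vector $y$ with $X_\In=\xi$, which is integral in the main slots.

The entries of $\xi$ are coprime and are sums of entries of $y$. So $\bar y=\lambda y$ for a positive integer $\lambda$, and Lemma~\ref{Lem: rigid} gives
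\begin{equation}\label{Eq: lambda}
 \lambda\|\xi\|_\infty\leq\|\bar y\|_1\leq m_1(A_k)\leq g_1(A_k).
\end{equation}
With (\ref{Eq: xi}), this proves the lower bound on $m_1(A_k)$.

\smallskip\noindent\emph{Step 5: A long primitive relation.}
Let $z,z'$ be free cells in main slots, at different positions $p,p'$, whose nodes are within distance $1$ of $(1,\dots,1)$. Because of the cubes discarded in Step~2, these nodes are not active and occur in no equation (ii). Drop the two equations (i) for $z$ and $z'$. By (L2), the remaining equations still amount to vanishing on lines.

Let $a,b\in\Z^s$ have entries of absolute value $2^{O(k)}$. Add to (\ref{Eq: link}) the equations
\[
 X(p)=a\cdot X_\In,\qquad X(p')=b\cdot X_\In ,
\]
as rows $p$ and $p'$ of $F$. Each adds two terms to $F$: a mask, and a product of a mask, the all-ones matrix and a diagonal matrix. So Lemma~\ref{Lem: wiring} still applies. We obtain a rigid vector that agrees on the main slots with
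\begin{equation}\label{Eq: perturbed}
 y+(a\cdot\xi)\,e_z+(b\cdot\xi)\,e_{z'} .
\end{equation}
The same holds with only one of the two cells.

Permuting the free values of a node digit is a symmetry of $V$ that preserves lines and slots. Such symmetries move any node to $(1,\dots,1)$. So it suffices that $p\neq p'$ and that the nodes of $z$ and $z'$ are within distance $1$ of each other. We then have to replace $y$ in (\ref{Eq: perturbed}) by a permuted copy, which depends on $z$ and $z'$ but not on $a$ and $b$.

List the free cells in the main slots as $z_1,\dots,z_{r'}$, where $r'\geq(1-2^{-\theta})r$. We run through the nodes in Gray code order, for each node through the main slots, and for each slot through the $\rho$ positions at that node in a fixed order. Consecutive cells then satisfy both conditions. Hence, for all $a,b$ as above, there are rigid vectors $x^1,\dots,x^{r'+1}$ that agree on the main slots with
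\[
 y^i+(a\cdot\xi)\,e_{z_i}+(b\cdot\xi)\,e_{z_{i-1}} .
\]
Here the $y^i$ are fixed permuted copies of $y$, and the terms with $z_0$ and $z_{r'+1}$ are omitted. These restrictions are the columns of
\[
 Y+(a\cdot\xi)(I_{r'}|0)+(b\cdot\xi)(0|I_{r'}),
\]
where the integer matrix $Y$ does not depend on $a$ and $b$. By (\ref{Eq: upper}), (\ref{Eq: lambda}) and the end of Step~3, Lemma~\ref{Lem: pencil} applies with $U=r^3$. For suitable $a,b$, the kernel is therefore spanned by one vector $h$ with coprime integer entries and
\[
 \log\|h\|_\infty\geq r'\log\|\xi\|_\infty-O(rk)\geq\bigl(1-O(1/\log k)\bigr)\,r^2\Gamma .
\]

Adjoin to the $x^i$ the unit vectors of the auxiliary slots, which are rigid as well. The enlarged family has exactly one linear relation up to scaling. Scale all vectors to have coprime integer entries, and omit those that do not occur in the relation. This gives a primitive relation. Let $\bar h_i$ be the coefficient of $\bar x^i=\lambda_ix^i$ in it. As in (\ref{Eq: lambda}), each $\lambda_i$ is a positive integer not exceeding $g_1(A_k)$. The vector $(\lambda_i\bar h_i)_i$ is a nonzero integer multiple of $h$. Lemma~\ref{Lem: rigid} now yields
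\[
 m(A_k)\geq\max_i|\bar h_i|\geq\|h\|_\infty/g_1(A_k).
\]
Since $\log g_1(A_k)=O(rk)$, this is the required lower bound.
\eoproof
\end{proof}

\section{Corollaries}\label{Section: Corollaries}

We first state the result for tables with three levels per factor. With two levels per factor, the kernel is spanned by a single table with entries $\pm1$, so this is the first nontrivial case.

\begin{corollary}\label{Cor: ternary}
Let $C_k$ be the matrix of all line sums of $k$-way tables of size $3\times\dots\times3$. As $k\to\infty$,
\[
 m_1(C_k),\ g_1(C_k)=\Bigl(\frac43\Bigr)^{(1+o(1))k2^{k-2}},\qquad
 m(C_k),\ g(C_k)=\Bigl(\frac43\Bigr)^{(1+o(1))k4^{k-1}} .
\]
\end{corollary}

\begin{proof}
Take $A=(0)$. Then $d=1$, $r=2^k$ and $\gamma(3)=\frac14\log\frac43$.
\eoproof
\end{proof}

The lower bounds are witnessed by fibers with only two points.

\begin{corollary}\label{Cor: two tables}
Fix $M$, let $3\leq M_i\leq M$, and put $r=\prod_i(M_i-1)$. As $k\to\infty$, there are line sums shared by exactly two nonnegative integer tables
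\begin{itemize}
\item[(a)] of size $M_1\times\dots\times M_k$, whose difference has $1$-norm $e^{(1+o(1))r\Gamma}$, and
\item[(b)] of size $M_1\times\dots\times M_k\times N$, for some $N=e^{(1+o(1))r^2\Gamma}$, which differ in each of the $N$ layers.
\end{itemize}
In neither case can the factor $1+o(1)$ be replaced by a constant larger than $1$.
\end{corollary}

\begin{proof}
For $A=(0)$, apply the proof of Lemma~\ref{Lem: rigid} to the vectors from Steps~4 and~5. Conversely, the difference of the two points of such a fiber lies in every Markov basis up to sign, and hence in the Graver basis.
\eoproof
\end{proof}

Finally, we return to the effect of a single $M$-fold construction. The \emph{Gr\"obner complexity} $u(C)$ is the largest type in the universal Gr\"obner basis of any $C^{(N)}$, see \cite{HN}.

\begin{corollary}\label{Cor: one step}
Under the assumptions of Theorem~\ref{Thm: main}, as $k\to\infty$,
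\[
 g\bigl(A_k^{(M)}\bigr)=g(A_k)^{(M-1)^2+o(1)},\qquad
 g(A_k)=g_1(A_k)^{(1+o(1))r},\qquad
 u(A_k)=g(A_k)^{1-o(1)} .
\]
\end{corollary}

\begin{proof}
A further factor of size $M$ multiplies $r$ by $M-1$ and $\Gamma$ by $1+o(1)$. The second formula compares the two lines of Theorem~\ref{Thm: main}. The universal Gr\"obner basis is a Markov basis contained in the Graver basis \cite{DS,St}, so $m(A_k)\leq u(A_k)\leq g(A_k)$.
\eoproof
\end{proof}

\section{Sample constructions}\label{Section: Examples}

We illustrate Lemma~\ref{Lem: digraph} on a block of three ternary digits. Cells are written as words, with $1,2,3$ standing for $e_1,e_2,-\one$. Consider the eight forms
\[
 111,\quad222,\quad122,\quad212,\quad221,\qquad133,\quad313,\quad331 .
\]
The first five belong to the standard basis. On the remaining free cells $211$, $121$, $112$, the last three have coefficient matrix
\[
 \begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.
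\]
So the eight forms have determinant $\pm2$. Pair each of the first five with itself, and the last three with $211$, $121$, $112$. All differences in $\Z_3^3$ are then multiples of $(1,1,1)$, and three vertices suffice:
\[
 \begin{array}{c|c|c|c}
 \text{vertex}&\text{loops}&\text{other leaving arcs}&\text{their head}\\\hline
 0&\ 111,\ 222,\ 122,\ 212,\ 221\ &\ 133,\ 313,\ 331\ &2\\
 1&\ 222,\ 333,\ 233,\ 323,\ 332\ &\ 211,\ 121,\ 112\ &0\\
 2&\ 333,\ 111,\ 311,\ 131,\ 113\ &\ 322,\ 232,\ 223\ &1
 \end{array}
\]
The labels leaving each vertex have determinant $\pm2$. The labels entering the three vertices are the unimodular bases $\{1,2\}^3$, $\{2,3\}^3$ and $\{1,3\}^3$.

The $3\cdot8^\ell$ walks of length $\ell$ give cell forms on $3\ell$ digits. Sorted by their last vertex, they form three unimodular bases. Sorted by their first vertex, they form three bases of determinant $\pm2^{\ell8^{\ell-1}}$. This small block thus yields the constant $(\log2)/24\approx0.029$ per digit, while growing blocks approach the optimal value $\gamma(3)\approx0.072$.

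To see the role of Lemma~\ref{Lem: pencil}, compare
\[
 Y=\begin{pmatrix}5&0&0&0\\0&5&0&0\\0&0&5&0\end{pmatrix}
 \qquad\text{and}\qquad
 Y+(I_3|0)+(0|I_3)=\begin{pmatrix}6&1&0&0\\0&6&1&0\\0&0&6&1\end{pmatrix}.
\]
Although $Y$ has the minor $125$, its kernel is spanned by a unit vector. After the perturbation, the kernel is spanned by $(1,-6,36,-216)$, whose last entry carries the whole leading minor.

\end{document}
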